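# Learning Bayesian Networks without Treewidth in the Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Talvitie and Parviainen showed that a Bayesian network with $n$ nodes and treewidth $k$ can be learned from $O(n^{k+3})$ independence tests that condition on at most $k+1$ variables. We present a deterministic algorithm that conditions on at most $k$ variables and conducts $O(kn^{s+2})$ tests, where $s$ is the size of the largest undirected clique in the CPDAG. For fixed $s$, the number of tests and the running time are polynomial in both $n$ and $k$. The exponent $s+2$ is optimal for every $k\ge 2s+3$, even among randomized algorithms with conditioning sets of any fixed size.

**Keywords:** Bayesian networks; Structure learning; Constraint-based methods; Treewidth; Query complexity.

## 1. Introduction

A Bayesian network describes a joint distribution by a directed acyclic graph (DAG) and one conditional distribution per node. Constraint-based methods learn the graph by testing conditional independencies. Such tests determine the DAG up to Markov equivalence, so the output is a partially directed graph known as the CPDAG.

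Two costs matter for these methods: the number of tests, and the size of the conditioning sets, which governs how much data a test needs. Talvitie and Parviainen (2020, Theorem 5) bounded both in terms of the treewidth $k$ of the moral graph. By simulating a cops-and-a-robber game, they learn the CPDAG in $O(n^{k+4})$ time from $O(n^{k+3})$ tests with conditioning sets of size at most $k+1$. They identify the unsuccessful trials of candidate separators as the main source of this cost.

In this paper, we show that most of these trials can be avoided. Let $s$ be the size of the largest clique of undirected edges in the CPDAG. Our main result (Theorem 9) is an algorithm that uses conditioning sets of size at most $k$, conducts $O(Q)$ tests and runs in $O(kQ+k^2n^4)$ time, where

$$Q=n^{\min\{s,k\}+1}+k\,n^{\min\{s,\lceil k/2\rceil\}+2}. \tag{1}$$

In particular, $Q=O(kn^{s+2})$, and also $Q=O(n^{k+1})$ for all $k\ge2$. While $s\le k+1$ always holds, $s$ can be much smaller. If the CPDAG is fully directed, then $s=1$ and $O(kn^3)$ tests suffice. If the skeleton has no triangles, as in a layered network with arcs only between consecutive layers, then $O(kn^4)$ tests suffice.

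We also prove lower bounds (Theorem 11). For fixed $k$ and $s$, and any fixed limit $t\ge k$ on the size of the conditioning sets, the optimal number of tests is

$$\Theta(n^{s+2})\ \text{ if } k\ge 2s+3,\qquad \Theta(n^{s+1})\ \text{ if } s+1\le k\le 2s-2.$$

For all other $k\ge 2$, our algorithm is within a factor $O(n)$ of optimal.

The idea is to place cops only on the part of the network that has already been learned, where good positions can be computed by maximum flow. We show that $k$ cops can always isolate a learned node so that a single test decides whether it is a parent of the next node. Exhaustive search is then needed only over sets of at most $s$ nodes.

### 1.1 Related Work

Earlier methods with small conditioning sets have exponents that grow at least with the maximum in-degree $d$, which can equal $k$ even when $s=1$. These include the PC algorithm (Spirtes et al., 2000) and the direct method of trying all conditioning sets of size at most $d$, which takes $O(n^{d+2})$ tests. For Markov networks, Korhonen et al. (2024) learn an optimal tree decomposition from $n^{k+2}$ tests of size at most $k$. They also prove an $n^{\Omega(k)}$ lower bound for tests of bounded size by randomly relabeling a path-like graph. Our lower bounds start from the same idea.

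Other methods conduct few tests, but their conditioning sets are not bounded by any function of $k$. Mokhtarian et al. (2020) use $O(n^2+nd^22^d)$ tests, beginning with the Markov blankets of all nodes. Shiragur et al. (2024) learn fully directed CPDAGs from $O(n^5)$ tests, and Franquesa Monés et al. (2026) learn arbitrary CPDAGs from $n^{O(s)}$ tests. The last two algorithms grow an ancestral set of nodes and condition on all of it.

The work of Franquesa Monés et al. is the closest to ours. We take from it, and from Shiragur et al., the parameter $s$ and the scheme of growing an ancestral set by discarding candidates in levels. Section 3.2 adapts that scheme, using a collider test like that of Wienöbst and Liśkiewicz (2020). Minimum cuts have also been used as conditioning sets before (Acid and de Campos, 1996; Abellán et al., 2006). Our contributions are the parent search with at most $k$ conditioning nodes, the analysis that gives (1), and the matching lower bound $\Omega(n^{s+2})$. To our knowledge, no earlier algorithm combines conditioning sets bounded in terms of $k$ with an exponent independent of $k$, even for $s=1$.

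## 2. Preliminaries

This section fixes the notation and collects the known facts that we use.

### 2.1 Bayesian Networks

Let $G=(N,A)$ be a DAG with $n$ nodes and at least one arc, and let $A_v$ be the parent set of $v$. We write $\mathrm{An}(X)$ for $X$ together with its ancestors, and call $X$ *ancestral* if $\mathrm{An}(X)=X$. A path is *open* given $S$ if all its colliders are in $\mathrm{An}(S)$ and none of its other nodes is in $S$. For distinct $u,v\notin S$, we write $u\perp v\mid S$ if no path between them is open. Otherwise they are *dependent* given $S$.

Like Talvitie and Parviainen, we assume that the distribution is Markov and faithful to $G$, that all variables are observed, and that tests are answered correctly in unit time. Thus the query IndTest$(u,S,v)$ returns true exactly when $u\perp v\mid S$. Its *order* is $|S|$.

The *moral graph* $H$ is obtained from the skeleton of $G$ by making every parent set a clique. For ancestral $X$, let $H_X$ be the moral graph of $G[X]$. Note that $H_X$ grows with $X$.

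- **(D1)** $u\perp v\mid S$ if and only if $S$ separates $u$ from $v$ in $H_{\mathrm{An}(\{u,v\}\cup S)}$ (Lauritzen et al., 1990).
- **(D2)** If $u\perp v\mid S$ and $X$ is an ancestral set containing $u$ and $v$, then $u\perp v\mid S\cap X$. This is immediate from (D1); see also Tian et al. (1998).

Two DAGs are *equivalent* if they answer all queries alike. This holds exactly when they have the same skeleton and v-structures (Verma and Pearl, 1990). The CPDAG of $G$ directs the edges on which all equivalent DAGs agree and leaves the rest undirected. The connected components of its undirected part are the *chain components*. We let $s\ge1$ be the size of the largest clique inside a chain component.

We use the following facts. For the first two, see Andersson et al. (1997) and Hauser and Bühlmann (2012). The third is due to Chickering (1995).

- **(E1)** Each chain component induces an undirected chordal graph. All its nodes receive directed edges from the same set, called the *parents of the component*.
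- **(E2)** The DAGs equivalent to $G$ are exactly those obtained by orienting each chain component acyclically and without v-structures.
- **(E3)** If $A_y=A_z\cup\{z\}$, then reversing $z\to y$ gives an equivalent DAG.

### 2.2 Treewidth

A *tree decomposition* of a graph is a tree of node sets, called bags, such that every node and edge lies in a bag and the bags containing any given node form a subtree. The *treewidth* is the least $k$ for which bags of size at most $k+1$ suffice. Equivalently, it is the least $k$ for which the graph has a chordal supergraph whose cliques have at most $k+1$ nodes. Treewidth does not increase under deletions and contractions, and a graph of treewidth $k$ has at most $kn$ edges (Bodlaender, 1998).

The treewidth $k$ of the network is that of $H$. A node and its parents form a clique of $H$, so $|A_v|\le k$ for all $v$.

A *minimal separator* is an inclusion-minimal set separating some given pair of nonadjacent nodes. Chordal graphs on at most $n$ nodes have the following properties (Blair and Peyton, 1993).

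- **(C1)** For every clique $K$, there is an ordering of the nodes that begins with $K$ and in which the earlier neighbors of each node form a clique.
- **(C2)** There are fewer than $n$ minimal separators. Each of them is a clique and separates two nodes that are both adjacent to all of it.

Orienting edges along an ordering from (C1) creates no cycles or v-structures. Finally, a graph is *$\ell$-degenerate* if it can be emptied by repeatedly deleting a node of degree at most $\ell$.

## 3. Algorithm

A *prefix* is an ancestral union of chain components. Our algorithm maintains a prefix $P$, initially empty, together with the restriction of the CPDAG to $P$. This restriction determines $H_P$.

Each *round* enlarges $P$ in two phases. The first phase (Section 3.1) finds a set $B\subseteq P$ that is the parent set of at least one new chain component. The second phase (Section 3.2) learns the new components with parent set $B$. The algorithm stops when $P=N$, after at most $n$ rounds. It is given neither $k$ nor $s$. We bound its cost in Section 3.3.

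### 3.1 Finding a Parent Set

**Definition 1** *Let $P$ be ancestral. For $v\notin P$, the* entry set *$\beta_P(v)$ consists of the nodes of $P$ that have a directed path to $v$ whose other nodes are outside $P$. For $x\in U\subseteq P$, a set $S\subseteq P\setminus\{x\}$* guards *$x$ in $U$ if no other node of $U$ is reachable from $x$ in $H_P-S$.*

In the language of the game, cops on $S$ keep a robber at $x$ away from the rest of $U$. We omit the subscript of $\beta_P$ when it is clear. If $A_v\subseteq P$, then $\beta(v)=A_v$. Since no arc enters $P$ from outside,

$$\beta(u)\subseteq\beta(v)\quad\text{for all }u\in \mathrm{An}(v)\setminus P. \tag{2}$$

Algorithm 1 finds an inclusion-minimal entry set by deciding the nodes of $P$ one at a time.

**Algorithm 1**

```
▷ Assumes that P ≠ N is a prefix and H_P is known
function FindParents(P)
    U ← P,  B ← ∅,  C ← N \ P
    while U ≠ B
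        choose x ∈ U \ B and S guarding x in U, minimizing |S| over both
        C' ← {v ∈ C : IndTest(x, S, v) = true}
        if C' ≠ ∅
            C ← C',  U ← U \ {x}
        else
            B ← B ∪ {x}
    return (B, C)
```

The next two lemmas show that its queries are informative and have small order.

**Lemma 2** *Let $P$ be ancestral, $v\notin P$ and $\beta(v)\subseteq U\subseteq P$. If $S$ guards $x$ in $U$, then $x\perp v\mid S$ if and only if $x\notin\beta(v)$. In particular, if $\beta(v)\subseteq S\subseteq P$, then $x\perp v\mid S$ for all $x\in P\setminus S$.*

**Proof** If $x\in\beta(v)$, the directed path in Definition 1 is open. Now let $x\notin\beta(v)$, and suppose that some path from $x$ to $v$ is open. Let $p$ be its last node in $P$. The next arc points away from $p$, so $p\notin S$. No later node is a collider, because $\mathrm{An}(S)\subseteq P$. The path is therefore directed from $p$ to $v$, and $p\in\beta(v)\subseteq U\setminus\{x\}$.

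The subpath from $x$ to $p$ is also open. By (D1), $p$ is reachable from $x$ in $H_P-S$, a contradiction. For the last claim, take $U=S\cup\{x\}$. ■

**Lemma 3** *Let $P$ be ancestral and $B\subsetneq U\subseteq P$, where $B$ is a clique of $H$. Then some $x\in U\setminus B$ is guarded in $U$ by at most $k$ nodes.*

**Proof** Take a chordal supergraph $H'$ of $H$ with cliques of size at most $k+1$, and order its nodes by (C1), beginning with $B$. Let $x$ be the last node of $U$ and let $S$ be the set of its earlier neighbors in $H'$. Then $x\notin B$ and $|S|\le k$.

Suppose that $H'-S$ has a path from $x$ to an earlier node, and take a shortest one. It has inner nodes, and they are all later than $x$. Its latest node is thus an inner node. The two neighbors of this node on the path are earlier than it and hence adjacent, so the path can be shortened. This contradiction shows that $S\cap P$ guards $x$ in $U$. ■

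**Lemma 4** *FindParents returns $(B,C)$ such that $C=\{v\notin P:\beta(v)\subseteq B\}$ is nonempty and $\beta(v)=B$ for all $v\in C$. It makes at most $n^2$ queries, each of order at most $k$, and runs in $O(k^2n^3)$ time.*

**Proof** By Lemma 2, the loop preserves the following invariant: $C=\{v\notin P:\beta(v)\subseteq U\}$ is nonempty, and $B\subseteq\beta(v)$ for all $v\in C$. Each iteration removes one node from $U\setminus B$. This gives the first claim and the number of queries.

At any iteration, let $v$ be the first node of $C$ in a topological order. By (2), a parent of $v$ outside $P$ would belong to $C$. Hence $A_v\subseteq P$, and $B\subseteq\beta(v)=A_v$ is a clique of $H$. Lemma 3 gives $|S|\le k$.

A smallest guard of $x$ is a minimum node cut in $H_P$ between $x$ and a new sink adjacent to $U\setminus\{x\}$. We run the augmenting path method for all $x\in U\setminus B$ in lockstep and stop when one run finishes. This takes at most $k+1$ searches per node, each in $O(kn)$ time. One iteration thus costs $O(k^2n^2)$. ■

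### 3.2 Learning the Next Chain Components

Let $(B,C)$ be the output of FindParents. Let $R$ consist of the nodes of $C$ whose chain component has all its parents in $P$. It contains the topologically first node of $C$, so it is nonempty.

The entry set of every node in such a component equals the parent set of the component. By Lemma 4, $R$ is therefore a union of chain components, each with parent set $B$. These components are pairwise nonadjacent, and $P\cup R$ is a prefix. To finish the round, it suffices to find the skeleton $J$ of $G[R]$. We then add the undirected graph $J$ and all arcs from $B$ to $R$ to the learned part of the CPDAG.

The graph $J$ is chordal. Let $\omega$ be the size of its largest clique. Counting the parents of the topologically last node of such a clique, we get

$$\omega\le s\quad\text{and}\quad |B|+\omega-1\le k. \tag{3}$$

Algorithm 2 works in levels. It deletes edges from a graph $F$ and collects in $M$ the *marked* nodes, which are known to be outside $R$. The set $Y$ ensures that the marking step in the first inner loop is run at most once for each $y$. The procedure Shortcut only saves queries, and we analyze it in Section 3.3.

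**Algorithm 2**

```
function LearnComponents(B, C)
    F ← complete graph on C,  M ← ∅,  Y ← ∅
    for ℓ = 0, 1, 2, ...
        if ℓ < |B| then W ← C else W ← C \ M
        ▷ Look for nodes that can be separated from a node of B
        for w ∈ B,  Z ⊆ W with |Z| = ℓ + 1,  y ∈ C \ Z
            S ← (B \ {w}) ∪ Z
            if y ∉ Y and IndTest(w, S, y) = true
                add y to Y and to M
                add to M all x ∈ C \ (Z ∪ {y}) with IndTest(x, S, y) = false
        ▷ Look for independent pairs inside W
        if B = ∅
            Shortcut(ℓ)
        for Z ⊆ W with |Z| = ℓ
            if Z is a clique of F
                Separate(Z)
        if F[C \ M] is ℓ-degenerate
            return F[C \ M]

procedure Separate(Z)
    store the result of IndTest(u, B ∪ Z, v) for all pairs u, v ∈ W \ Z
    for each edge {u, v} of F[W \ Z] with u ⊥ v | B ∪ Z
        delete {u, v} from F
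        add to M all x ∈ W \ (Z ∪ {u, v}) dependent on both u and v given B ∪ Z

procedure Shortcut(ℓ)
    F₀ ← F[W],  L ← empty list
    for each ℓ-node clique Z of F₀ whose nodes have a common neighbor in F₀
        u ← any such common neighbor
        if IndTest(u, Z, v) = true for some neighbor v ∉ Z of u in F₀
            append Z to L
    call Separate(Z) for the first min{n, |L|} sets Z of L
```

Note that $W$ and $F$ only shrink, that $W\supseteq C\setminus M$, and that no edge of the skeleton is ever deleted.

**Lemma 5** *No node of $R$ is marked.*

**Proof** Let $x\in R$. By (C1) and (E2), we may replace $G$ with an equivalent DAG in which $A_x=B$. As $x$ is adjacent to all of $B$, it never enters $Y$.

If $x$ is marked in another way, then there are $u,v,S$ such that $u\perp v\mid S$, the node $x$ is dependent on both $u$ and $v$ given $S$, and $A_x\subseteq S\cup\{u\}$. In the first inner loop, these are $u=w$ and $v=y$.

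Take an open path from $x$ to $v$. If it starts with an arc into $x$, its second node must be $u$, and the rest of the path contradicts $u\perp v\mid S$. Otherwise, following it to the first collider or to $v$ shows that $x$ belongs to $X=\mathrm{An}(\{u,v\}\cup S)$. By (D1), $x$ is then connected to both $u$ and $v$ in $H_X-S$. This again contradicts $u\perp v\mid S$. ■

**Lemma 6** *LearnComponents returns $J$ at level $\omega-1$. All its queries have order at most $k$.*

**Proof** By Lemma 5, $F[C\setminus M]$ always contains a clique of size $\omega$, so the function does not return before level $\omega-1$. By (C1), $J$ is $(\omega-1)$-degenerate. The queries at level $\ell$ have order $|B|+\ell$. In view of (3), it remains to show that $F[C\setminus M]=J$ at the end of level $\omega-1$.

First, let $u,v\in R$ be nonadjacent, with $u$ before $v$ in a topological order. Lemma 2, applied to the set of nodes before $v$, gives $u\perp v\mid A_v$. By (E2), $A_v$ consists of $B$ and a clique of $J$ of size at most $\omega-1$. The edge $\{u,v\}$ is thus deleted by level $\omega-1$.

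Moreover, the call Separate$(Z)$ that deletes this edge has $Z\subseteq R$. Otherwise, by (D2) with $X=P\cup R$, the smaller clique $Z\cap R$ would have deleted it at an earlier level.

Next, let $x\in C\setminus R$. We show that $x$ gets marked. Let $y$ be the topologically first node of $\mathrm{An}(x)\setminus(P\cup R)$. By (2), $y\in C$, and so $A_y\subseteq B\cup R$. The set $K=A_y\cap R$ is nonempty, since $y\notin R$. There are two cases.

*Case 1: $K$ contains nonadjacent nodes $u$ and $v$.* Both have a directed path to $x$ through $y$ whose other nodes are outside $P\cup R$. These paths are open given $B\cup Z$ for all $Z\subseteq R\setminus\{u,v\}$. Hence $x$ is marked when $\{u,v\}$ is deleted, if not before.

*Case 2: $K$ is a clique.* Suppose that $B\subseteq A_y$. Reorient the chain component containing $K$ along an ordering from (C1) that begins with $K$. The last node $z$ of $K$ then satisfies $A_y=A_z\cup\{z\}$. By (E2) and (E3), $y$ and $z$ are in the same chain component, which contradicts $y\notin R$.

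Hence there is $w\in B\setminus A_y$. Lemma 2, applied to $P\cup R$, gives $w\perp y\mid(B\setminus\{w\})\cup K$. Thus $y$ enters $Y$ no later than at level $|K|-1\le\omega-1$.

Let $(w',Z)$ be the pair that puts $y$ in $Y$. By (D2) with $X=P\cup\mathrm{An}(y)$, the independence persists when $Z$ is replaced with $Z\cap\mathrm{An}(y)$. This subset is nonempty, because $w'\in\beta(y)$. If it were a proper subset, $y$ would have entered $Y$ at an earlier level. So $Z\subseteq\mathrm{An}(y)\setminus\{y\}$. Either $x=y$, or a directed path from $y$ to $x$ avoids the conditioning set. In both situations $x$ is marked. ■

By induction over the rounds, the algorithm outputs the CPDAG of $G$.

### 3.3 Complexity

Bounding each round separately would already give $O(kn^{s+2})$ queries. To obtain the sharper bound (1), we need two more lemmas. The first shows that a node rarely takes part in the high levels.

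**Lemma 7** *For each $b$, the sets $W$ used at level $b$ by different rounds with $|B|=b$ are disjoint. Only the first round has $B=\emptyset$.*

**Proof** Consider a round with sets $P,B,C,R$ and a later round with sets $P',B',C'$. Suppose that $|B|=|B'|=b$ and $x\in C\cap C'$, so that $B=\beta_P(x)$ and $B'=\beta_{P'}(x)$. Let $Z=B'\setminus P$. We have $B'\cap P\subseteq B$ by Definition 1, and $Z\subseteq C$ by (2).

The topologically first node of $\mathrm{An}(x)\setminus P$ belongs to $R\subseteq P'$. On a directed path from it to $x$, the last node in $P'$ belongs to $Z$. Hence $1\le|Z|\le b$. The first round has $B=\emptyset$ and $C=N$, so this proves the second claim.

Since $|B'\cap P|<b$, there is $w\in B\setminus B'$. The set $S=(B\setminus\{w\})\cup Z$ satisfies $B'\subseteq S\subseteq P'$, so $w\perp x\mid S$ by Lemma 2. If the earlier round reaches level $b$, it has passed through level $|Z|-1<b$, where $W=C$. It has therefore marked $x$, and $x\notin W$ at level $b$. ■

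**Lemma 8** *If a round reaches level $k$, then it is the first round, and $F[W]=J$ after Shortcut$(k)$.*

**Proof** By (3) and Lemma 6, $B=\emptyset$ and $\omega=k+1$. By Lemma 7, this is the first round, so $R$ is ancestral and $H_R=J$. For queries inside $R$, independence coincides with separation in $J$. Indeed, separation implies independence by (D1). Conversely, a shortest path avoiding the conditioning set has no chords, so it has no colliders and is open.

We first show that $W=R$ at level $k$. Since $B=\emptyset$, every $x\in C\setminus R$ falls under Case 1 in the proof of Lemma 6. The nodes $u,v$ of that case have a common child, so they are adjacent in $H$. Let $Z$ be a minimal separator of $u$ and $v$ in $J$. It is a clique, and by minimality each of its nodes has neighbors in the components of $u$ and of $v$ in $J-Z$. Contracting these two components in $H$ produces a clique of size $|Z|+2$. Thus $|Z|\le k-1$, so $\{u,v\}$ is deleted and $x$ is marked before level $k$.

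By (C2) and the proof of Lemma 6, two nodes of $R$ are now nonadjacent in $F_0$ exactly when fewer than $k$ nodes separate them in $J$. Every set in $L$ is therefore a minimal separator of $J$, and $|L|<n$.

Conversely, let $Z$ be a minimal separator of size $k$. By (C2), Shortcut chooses a node $u$ for $Z$, and $Z$ separates $u$ from some node $v$ that is adjacent in $J$ to all of $Z$. Any set of fewer than $k$ nodes other than $u,v$ misses some $z\in Z$. It does not separate $u$ from $z$, because these are adjacent in $F_0$, and so it does not separate $u$ from $v$. Hence $\{u,v\}$ is an edge of $F_0$, and $Z$ is added to $L$.

Every edge of $F_0$ outside $J$ has a minimal separator of size at least $k$. By (C2), this size is at most $\omega-1=k$. All such edges are thus deleted. ■

We can now count the queries. FindParents and the queries made when a node enters $Y$ contribute $O(n^2)$ per round, or $O(n^3)$ in total. Shortcut is used only in the first round and makes at most $n^{\ell+1}/\ell!+n^3$ queries at level $\ell$. Its total is $O(n^s+kn^3)$, and $s\le\min\{s,k\}+1$. With $b=|B|$ and $q=|W|$, the number of other queries at level $\ell$ is at most

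$$bn\binom{q}{\ell+1}+q^2\binom{q}{\ell}\le\frac{(b+1)\,n\,q^{\ell+1}}{\ell!}. \tag{4}$$

We split the levels into three groups.

- If $\ell<b$, then $\ell+1\le\min\{b,\omega\}\le\min\{s,\lceil k/2\rceil\}$ by (3). Summing (4) over these levels and at most $n$ rounds gives $O(kn^{\min\{s,\lceil k/2\rceil\}+2})$.
- If $b\le\ell<k$, then for fixed $b$ and $\ell$ the values of $q$ sum to at most $n$ over all rounds, by Lemma 7. Summing (4) over the rounds with $b\le\ell$ gives at most $(\ell+1)^2n^{\ell+2}/\ell!$. As $\ell<\min\{s,k\}$, the total is $O(n^{\min\{s,k\}+1})$.
- If $\ell=k$, then Lemma 8 applies. In an ordering from (C1), each node of $J$ is the last node of at most $k$ cliques of size $k$. The loop after Shortcut therefore makes at most $kn^3$ queries.

The total is $O(Q)$. Enumerating the sets, checking for cliques and forming the queries takes $O(kQ)$ time. Each deleted edge costs $O(n)$ time for marking, and each degeneracy test costs $O(n^2)$, which gives $O(n^3)$ per round. Together with Lemma 4, we obtain our main result.

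**Theorem 9** *Let $G$ have treewidth $k$, and let $s$ be the size of the largest undirected clique in its CPDAG. Without knowledge of $k$ or $s$, the CPDAG can be learned deterministically with $O(Q)$ queries of order at most $k$ in $O(kQ+k^2n^4)$ time, where*

$$Q=n^{\min\{s,k\}+1}+k\,n^{\min\{s,\lceil k/2\rceil\}+2}.$$

*The hidden constants are absolute.*

## 4. Lower Bounds

In this section, an algorithm *learns* a class of DAGs if it outputs the CPDAG of each member with probability at least $2/3$. It may be adaptive and randomized, and it may know the class. Every DAG has a faithful distribution (Meek, 1995), so it suffices to construct graphs. We say that a query IndTest$(u,S,v)$ *involves* a set $X$ if $X\subseteq S\cup\{u,v\}$.

### 4.1 Number of Independence Tests

We construct a network with many layers that must be discovered in order. Let $h\ge2$, $m\ge1$ and $mh\le n/2$. Divide the nodes into layers $L_1,\dots,L_m$ of size $h$ and a last layer $L_{m+1}$ that holds the rest.

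For $i\le m$, the layer $L_i$ contains a nonadjacent pair $D_i$. Its other nodes form a complete DAG and are parents of both nodes of $D_i$. The last layer has no internal arcs. Let $X_0=D_0=\emptyset$, and for $1\le i\le m$ let $X_i=L_i\cup D_{i-1}$. We add all arcs from $X_i$ to $L_{i+1}$.

The bags $X_{i-1}\cup L_i$ for $i\le m$, arranged on a path, together with the leaves $X_m\cup\{v\}$ for $v\in L_{m+1}$, form a tree decomposition of $H$. The treewidth is thus at most $2h+1$, and at most $h$ if $m=1$.

All arcs between layers are directed in the CPDAG. Those leaving a pair $D_i$ lie in v-structures. If an equivalent DAG reversed an arc from $c\in L_i\setminus D_i$ to $L_{i+1}$, acyclicity would make both nodes of $D_i$ parents of $c$, creating a new v-structure. Consequently, undirected cliques have at most $h-1$ nodes. The CPDAG also determines $L_{m+1}$, as the set of nodes without outgoing directed edges.

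**Lemma 10** *For $0\le j<m$, there is a rule, depending only on the placement of nodes in $L_1,\dots,L_j$, that correctly answers every query involving none of $X_{j+1},\dots,X_m$.*

**Proof** Consider such a query with $u\in L_p$ and $v\in L_q$, where $p\le q$.

Suppose that $p<q$. We claim that $u\perp v\mid S$ exactly when $X_i\subseteq S$ for some $p<i<q$. Such a set $X_i$ separates $u$ from $v$ in $H$, which proves one direction.

If there is no such set, we show by induction on $i=p+1,\dots,q$ that $u$ has a directed path avoiding $S$ to each node of $L_i\setminus S$. For $i=p+1$ there is an arc. For larger $i$, it suffices to reach a node of $X_{i-1}\setminus S$, and this set is nonempty. Its nodes are reached by induction unless they lie in $D_p$. In that case, either they are children of $u$, or $u$ itself lies in $D_p\subseteq X_{i-1}$. This proves the claim. By assumption only indices $i\le j$ can satisfy its condition, and for these it can be checked from $L_1,\dots,L_j$.

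Suppose that $p=q$. Independence requires that $u$ and $v$ are nonadjacent and that $S$ contains all their common parents. The query would then involve $X_{\min\{p,m\}}$. Together with the previous case, this shows that the answer is "dependent" whenever both nodes are outside the first $j$ layers.

Finally, let $p=q\le j$. If $S$ has a node outside the first $j$ layers, then a common child of $u$ and $v$ lies in $\mathrm{An}(S)$, and they are dependent. Otherwise the query lies inside the known ancestral set $L_1\cup\dots\cup L_j$. ■

**Theorem 11** *Fix $s\ge1$ and $k\ge2$, and let $k\le t\le n$. Consider an algorithm that uses queries of order at most $t$ and learns the $n$-node DAGs with treewidth at most $k$ and undirected cliques of size at most $s$. In the worst case, it makes*

1. *$\Omega\big((n/t)^{\min\{s+1,k\}}\big)$ queries, and*
2. *$\Omega\big((n/t)^{s+2}\big)$ queries if $k\ge2s+3$.*

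**Proof** We may assume that $n/t$ is sufficiently large. Place the nodes in the construction uniformly at random. By fixing the random bits, we obtain a deterministic algorithm that succeeds with probability at least $2/3$. Let $T$ be its worst-case number of queries. We stop it if any sequence of answers would make it exceed $T$ queries or order $t$.

Put $\varepsilon=2(t+2)/n$. Given the first $j$ layers, any $a$ specified positions in later layers hold a uniformly random $a$-subset of at least $n/2$ nodes. A fixed query involves this subset with probability at most $\varepsilon^a$.

For the first bound, take $h=\min\{s+1,k\}$ and $m=1$. Under the rule of Lemma 10 for $j=0$, the algorithm makes a fixed list of queries and gives a fixed output. The true run is the same unless one of these queries involves $L_1$. Hence $2/3\le T\varepsilon^h+1/\binom nh$, which proves the bound.

For the second bound, take $h=s+1$, $m=\lfloor1/\varepsilon\rfloor$ and $r=\lfloor\varepsilon^{-h}/16\rfloor$. Then $mh\le n/2$ and the treewidth is at most $2s+3$. Suppose that $T<rm/2$.

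We simulate the algorithm in stages $j=0,\dots,m-1$. In stage $j$, we answer by the $j$th rule of Lemma 10. The stage ends *normally* after $r$ answers. It ends *early* if, before that, a query involves $L_{j+1}$. That query is passed unanswered to the next stage.

The state at the start of stage $j$ depends only on the first $j$ layers. So does the list $\Lambda_j$ of the next at most $r$ queries that the algorithm would make under the $j$th rule, and so does its output $O_j$ if it would halt within this list. Consider three events.

- For some $j$, a query of $\Lambda_j$ involves a set $X_i$ with $i\ge j+2$. Such a set occupies $h+2$ positions beyond the first $j$ layers. The probability is at most $m^2r\varepsilon^{h+2}\le1/16$.
- At least $m/2$ stages end early. Each does so with probability at most $r\varepsilon^h\le1/16$. By Markov's inequality, the probability is at most $1/8$.
- Some $O_j$ is correct. Given the first $j$ layers, $L_{m+1}$ has at least $\binom{\lceil n/2\rceil}{2}$ equally likely values, because it contains at least two of the remaining nodes and omits at least two. The probability is $O(m/n^2)=O(1/n)$.

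If the first event does not occur, Lemma 10 shows that all simulated answers are correct. If the second does not occur, the algorithm halts during some stage, since otherwise it would make more than $rm/2$ queries. Its output is then some $O_j$.

Success therefore requires one of the three events and has probability at most $3/16+O(1/n)<2/3$. This contradiction gives $T\ge rm/2=\Omega((n/t)^{s+2})$. ■

If $s+1\le k\le2s-2$, then $\lceil k/2\rceil\le s-1$ and the exponent in (1) is $s+1$. If $k\ge2s+3$, it is $s+2$. Theorems 9 and 11 thus give the two tight bounds stated in the introduction.

### 4.2 Size of the Conditioning Sets

The order $k$ in Theorem 9 cannot be lowered, however many queries are allowed.

**Proposition 12** *For $k\ge3$ and $n\ge k+2$, no algorithm with queries of order less than $k$ learns the DAGs with treewidth $k$ and $s=2$.*

**Proof** Take a path $x\leftarrow y\to z$, add $k-1$ sources that are parents of all three nodes, and leave the other nodes isolated. The treewidth is $k$ and $s=2$.

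Any two nodes of the path are adjacent or have $k$ common parents, so they are dependent given fewer than $k$ nodes. Two of the $k-1$ sources are independent exactly when the conditioning set avoids the path. The answers are therefore the same for all three choices of the middle node, while the CPDAGs differ. ■

Conditioning sets no larger than the in-degree are enough to identify a network. Even so, treewidth cannot be replaced by in-degree in Theorem 9.

**Proposition 13** *Fix $t\ge d\ge3$. Learning the DAGs with maximum in-degree $d$ and $s=1$ requires $\Omega(n^{d-1})$ queries of order at most $t$.*

**Proof** Let $m=\lfloor(n-2)/(t+2)\rfloor$ and $g=n-m-2\ge(t+1)m$. Take sources $a_0,\dots,a_{m-1}$ and a path $c_0\to c_1\to\dots\to c_g\to v$. Add the arc $a_{i\bmod m}\to c_i$ for each $i\ge1$. Finally, make a uniformly random set $K$ of $d-1$ of the nodes $a_i$ parents of $v$. Every arc lies in a v-structure, so $s=1$.

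Since $v$ is a sink, the answer to a query that does not involve $v$ does not depend on $K$. All nodes are in $\mathrm{An}(v)$, so by (D1) the other queries test separation in $H$. This graph is a fixed graph plus a clique on $K\cup\{c_g,v\}$.

If $|S|\le t$, some $m$ consecutive nodes among $c_1,\dots,c_g$ avoid $S$. They join all $a_i\notin S$ into one component. If $K\not\subseteq S$, the only effect of the clique is to connect $\{c_g,v\}\setminus S$ to this component. The answer is thus the same for all $K\not\subseteq S$.

As in the first part of Theorem 11, an algorithm with $T$ queries succeeds with probability at most $\big(T\binom t{d-1}+1\big)/\binom m{d-1}$. ■

## 5. Discussion

Our results separate two roles that treewidth plays in the bound of Talvitie and Parviainen. It determines how large the conditioning sets must be in the worst case. Once $k\ge2s+3$, however, it has no further effect on the exponent of the number of tests, which is exactly $s+2$.

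For $k\ge2$, a gap of a factor $n$ remains when $k\in\{s-1,s\}$ or $2s-1\le k\le2s+2$. Our analysis also assumes a perfect oracle, and we have not evaluated the algorithm on data. Since the guards are computed from the learned part of the network, an early error can affect later rounds. It would be useful to find a variant that tolerates such errors while keeping the same bounds.
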